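# The Cost of Many Actions in Partially Observable Mean Field Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field reinforcement learning avoids an exponential dependence on the number of agents. Partially observable mean field $Q$-learning also dispenses with the exact mean action, and its tabular cost has been stated to be polynomial in the number of actions $L$. We determine how far such a guarantee can go. We study single-state games with bounded rewards that are 1-Lipschitz in the mean action in the $\ell_1$ norm. Each agent observes $n$ independently sampled agents and forms an empirical or Dirichlet estimate, with prior weight at most $n$. We prove that the number of reward queries needed to find an $\varepsilon$-Nash equilibrium is
$$L^{\Theta(\min\{n,\ \varepsilon^{-2}\log L\})}.$$
This holds for all sufficiently large $L$ and $n$, including full observation, and for $\varepsilon$ between $L^{-1/2+\kappa}$ and a small constant, where $\kappa\in(0,1/2)$ is fixed. The same bounds hold for stationary populations of $\varepsilon$-greedy agents. The lower bound covers all randomized learners and uses no complexity assumption. Under full observation, we also show that estimating the Nash $Q$-function to a small constant accuracy takes $2^{\Omega(L)}$ queries, even when every equilibrium is a global optimum.

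## 1 Introduction

A $Q$-function over joint actions grows exponentially with the number of agents. Mean field $Q$-learning [21] replaces the joint action by the agent's own action and the mean action of the others. Ganapathi Subramanian, Taylor, Crowley and Poupart [9] extend this method to agents that see only part of the population. Their partially observable mean field $Q$-learning (POMFQ) estimates the mean action by sampling from a Dirichlet posterior.

The number of actions $L$ plays two roles in their analysis. Their Theorems 3 and 4 bound the limiting error of a Lipschitz $Q$-function, and these guarantees weaken as $L$ grows. Their Appendix F puts the space and time of a tabular implementation at a polynomial in $L$. A natural improvement would join the two and reach an approximate equilibrium at polynomial cost. The Lipschitz assumption makes this plausible, because it gives each agent little influence. In that regime, at constant accuracy, the query lower bound of Goldberg and Katzman [11] for Lipschitz games is trivial.

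We show that this improvement is impossible, and we find the best possible replacement up to a constant in the exponent. For rewards that are Lipschitz in $\ell_1$, and in the parameter range given in the abstract, our contributions are:

1. A lower bound of $L^{\Omega(\min\{n,\varepsilon^{-2}\log L\})}$ queries when agents observe $n$ others. It holds for approximate Nash equilibria and for approximate rest points of greedy play (Theorem 4).
2. A matching upper bound for both problems (Theorem 3).
3. A $2^{\Omega(L)}$ lower bound for estimating Nash $Q$-values under full observation, in games whose equilibria are all global optima (Theorem 5).

So at a small fixed accuracy, the cost is polynomial in $L$ exactly when the number of observed agents stays bounded. The exponent grows linearly in $n$ until $n$ is of order $\varepsilon^{-2}\log L$, and then it stops growing.

## 2 Background Concepts

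**Mean field games.** A continuum of identical agents chooses actions in $[L]=\{1,\dots,L\}$. A mean action is a point of the probability simplex $\Delta\subset\mathbb R^L$. Action $a$ earns $r(a,x)$ against mean action $x$. We use a single state, so our lower bounds also apply to classes of games with more states.

**Nash $Q$-values.** As in [9], strategies are stationary. Under full observation, $\nu\in\Delta$ is a Nash equilibrium if every action in its support maximizes $r(\cdot,\nu)$. One exists whenever $r$ is continuous, by Kakutani's theorem. With discount factor $\gamma\in(0,1)$, its Nash $Q$-function is
$$Q^*(a,x)=r(a,x)+\frac{\gamma}{1-\gamma}\max_b r(b,\nu). \tag{1}$$
Thus $r$ and $Q^*$ have the same Lipschitz constant and the same greedy actions. The equilibrium is a *global optimum* if $\max_b r(b,\nu)$ is the largest value of $r$.

**Queries.** A query at $x\in\Delta$ returns the whole row $(r(a,x))_{a\in[L]}$, without noise. Learners may be adaptive and randomized, and must succeed with probability at least $2/3$ on every game. We count queries only.

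One step of one agent reveals at most one entry of a row. A lower bound on queries therefore bounds the total experience of a population, even if the agents pool their data. Under full observation all agents are paid from the same row, so it bounds the number of time steps.

## 3 Equilibria under Partial Observation

Suppose the population plays $\nu$. An agent observes $n$ independent draws from $\nu$, with count vector $c$. Its *view* $\tilde a$ is the average of $S$ independent samples from $\mathrm{Dirichlet}(\eta+c)$, where $\eta\in[0,\infty)^L$ is the prior. Coordinates with parameter zero are zero. This is the estimate used by POMFQ. As in Theorem 3 of [9], the agent evaluates the same Lipschitz function at its view in place of the true mean action.

We allow two limiting cases. If $S=\infty$, the view is the posterior mean; with $\eta=0$ this is the neighbourhood average $c/n$ of [21]. If $n=\infty$, the view is $\nu$ itself.

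The Nash gap of $\nu$ is
$$\max_b \mathbb E\, r(b,\tilde a)-\sum_a\nu_a\,\mathbb E\, r(a,\tilde a).$$
We call $\nu$ an **$\varepsilon$-Nash equilibrium** if its gap is at most $\varepsilon$.

POMFQ agents also react to their views. We call $\nu$ an **$\varepsilon$-rest point** if some policy $\pi(a\mid\tilde a)$ satisfies
$$\mathbb E\,\pi(\cdot\mid\tilde a)=\nu,\qquad \mathbb E\Big[\max_b r(b,\tilde a)-\sum_a\pi(a\mid\tilde a)\,r(a,\tilde a)\Big]\le\varepsilon. \tag{2}$$
The second expectation is the *regret* of $\pi$. This notion is an approximate sampling equilibrium in the sense of Osborne and Rubinstein [19]. A Boltzmann policy with inverse temperature $\beta$ has regret at most $(\ln L)/\beta$. Its stationary populations are therefore $\varepsilon$-rest points once $\beta\ge\varepsilon^{-1}\ln L$.

In both problems the learner knows $n$, $\eta$ and $S$, and must output $\nu$.

## 4 Algorithm

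The following procedure attains our upper bound. Its first branch follows Lipton, Markakis and Mehta [17]. The sample sizes are given in Appendix A.3.

**Algorithm 1.** Set $s=\lceil 56^2\varepsilon^{-2}\ln(2L)\rceil$.

1. If $n\ge s$, list all empirical distributions of $s$ actions. Estimate the Nash gap of each by querying sampled views. Return the one with the smallest estimate.
2. If $n<s$, sample, query and store $J$ views for each count vector. In the *empirical model*, an agent with counts $c$ receives a uniformly random stored view for $c$. Return an exact Nash equilibrium or rest point of this model, as required.

## 5 Theoretical Results

We first state two assumptions and two technical results, and then the bounds. Complete proofs are in Appendix A.

**Assumption 1.** Rewards lie in $[0,1]$, and $|r(a,x)-r(a,x')|\le\|x-x'\|_1$ for all $a,x,x'$.

**Assumption 2.** The prior does not outweigh the observations: $\|\eta\|_1\le n$.

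The first technical result gives a map whose approximate fixed points all lie at the end of a long chain. It is an explicit finite variant of a construction of Lin and Sternfeld [16]. Let $e_0,\dots,e_T$ be the unit vectors of $\mathbb R^{T+1}$. Let $\mathcal C$ be the set of nonnegative vectors whose support lies in a pair of consecutive indices. Put $\delta=1/40$.

**Theorem 1.** *For every $T\ge2$ there is a map $H:\mathbb R^{T+1}\to\mathcal C$ with $\|H(y)\|_1\le1$ and the following properties.*

*(a) $\|H(y)-H(y')\|_1\le160\|y-y'\|_\infty$.*

*(b) If $i\ge1$ and $y_t\le\delta$ for all $t\ge i$, then $H(y)=H(y_0,\dots,y_{i-1},0,\dots,0)$, and $H_t(y)=0$ for all $t>i$.*

*(c) If $\|y-H(y)\|_\infty\le\delta$, then $H(y)=e_T$.*

*Proof (Sketch).* We first map $y$ into $\mathcal C$. Points of large mass then move forward along the chain, points of intermediate mass move backward or gain mass, and points of small mass return to the start. ∎

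The second result controls the noise in a view. Write $n'=n+\|\eta\|_1$. The map $A(x)=(n'x-\eta)/n$ removes the bias of the prior. For $n=\infty$, let $A$ be the identity.

**Theorem 2.** *Let $n<\infty$ and let Assumption 2 hold. If $F_1,\dots,F_J$ are 1-Lipschitz on $(\Delta,\|\cdot\|_1)$, then*
$$\mathbb E\max_i|F_i(\tilde a)-\mathbb EF_i(\tilde a)|\le7\sqrt{\ln(2J)/n}.$$
*Moreover, $\mathbb EA(\tilde a)=\nu$ and $\mathbb E\|A(\tilde a)-\nu\|_2^2\le3/n$.*

*Proof (Sketch).* We express Dirichlet samples through independent gamma variables and apply martingale bounds. ∎

For the next two theorems, put
$$d=\min\{n,\ \varepsilon^{-2}\ln L\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $L\ge2$, $1\le n\le\infty$ and $L^{-1/2}\le\varepsilon\le1$. Algorithm 1 finds an $\varepsilon$-Nash equilibrium, or an $\varepsilon$-rest point, with $L^{O(d)}$ queries. The implied constant is absolute.*

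*Proof (Sketch).* For large $n$, a sample of $s$ actions from an equilibrium of a smoothed game is an approximate equilibrium. For small $n$, there are at most $L^n$ count vectors. ∎

Our main result is the converse.

**Theorem 4.** *For every $\kappa\in(0,1/2)$ there are positive constants $c_0,\varepsilon_0,n_0,L_0$ such that the following holds. Let*
$$L\ge L_0,\qquad n_0\le n\le\infty,\qquad L^{-1/2+\kappa}\le\varepsilon\le\varepsilon_0.$$
*Fix any $S$ and any prior satisfying Assumption 2. A learner that finds an $\varepsilon$-Nash equilibrium of every game satisfying Assumption 1 needs at least $L^{c_0d}$ queries. The same is true for $\varepsilon$-rest points.*

*Proof (Sketch).* We hide a sequence of $L^{\Omega(d)}$ random words, each of length $B=\Theta(d)$ over about $L^\kappa$ letters. Half of the agents write a letter in a position of their choice. The other half penalize crowded positions. Writers are rewarded for spelling the mixture of words selected by $H$, so every approximate equilibrium spells the last word. With high probability, each query advances the learner by at most one word. ∎

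The exponent $1/2$ in the range of $\varepsilon$ is the natural limit. For $n=\infty$ and $\varepsilon=L^{-1/2}$, querying a net of the simplex takes only $L^{O(L)}=L^{o(d)}$ queries.

The last result concerns $Q$-values.

**Theorem 5.** *Let $n=\infty$, let $L$ exceed an absolute constant, and let $K>0$. There is a family of games satisfying Assumption 1 in which every Nash equilibrium is a global optimum and $|r(a,x)-r(b,x)|\le K$ for all $a,b,x$. On this family, estimating any prescribed entry of $Q^*$ with error below $\gamma/(1280(1-\gamma))$ takes $2^{\Omega(L)}$ queries.*

*Proof (Sketch).* We pay all agents a bonus at the end of the chain. The bonus leaves the equilibria unchanged, and its size stays hidden until the end is reached. ∎

The error radius in Theorem 4 of [9] tends to zero as $K\to0$ and the number of samples grows. Any finite-time version of that theorem must therefore allow exponentially many steps in $L$.

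**The choice of norm.** The norm on mean actions is not specified in [9]. The $\ell_1$ norm says that a fraction of the population has influence at most proportional to its size. The choice matters. If rewards are 1-Lipschitz in $\ell_2$, then $L^{O(1/\varepsilon^2)}$ queries determine them within $\varepsilon$, because empirical distributions of $\lceil\varepsilon^{-2}\rceil$ actions form an $\varepsilon$-net in $\ell_2$. Our games are $\sqrt L$-Lipschitz in $\ell_2$. Hence in neither norm is there a bound polynomial in both $L$ and the Lipschitz constant.

## 6 Related Work

Subsampled mean field methods [2, 3] give upper bounds for cooperative problems, with error $\tilde O(n^{-1/2})$ from $n$ sampled agents. Yardim, Goldman and He [22] prove that computing mean field equilibria is PPAD-complete in several settings. Our lower bounds concern information, and hold with unlimited computation.

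Hiding a path in a fixed point problem goes back to Hirsch, Papadimitriou and Vavasis [15]. This idea leads to query bounds exponential in the number of players for games with unrestricted influence [5, 7, 20]. For $N$ players with influence $\lambda$, Goldberg and Katzman [11] obtain a lower bound exponential in $N\lambda/\varepsilon$. At the mean field scale $\lambda=O(1/N)$, that exponent is constant for fixed $\varepsilon$. Algorithms for particular constant accuracies at this scale appear in [12], and anonymous games with few actions are treated in [13]. With $\eta=0$ and $S=\infty$, our games are symmetric $(n+1)$-player games with influence at most $2/n$. Theorems 3 and 4 give the query complexity of their symmetric equilibria.

Sparse equilibria come from [1, 17], and concentration arguments for Lipschitz games from [4]. Theorem 3 adapts these ideas. For bimatrix games, enumeration is essentially optimal among oblivious algorithms at constant accuracy [8]. Rubinstein [20] proved it nearly optimal in running time at constant accuracy, assuming the exponential time hypothesis for PPAD. Golowich [14] obtained the lower bound $L^{(\varepsilon^{-2}\log L)^{1-o(1)}}$, assuming in addition the PCP conjecture for PPAD. Theorem 4 is unconditional, allows adaptivity, and loses only a constant factor in the exponent. It uses nonlinear rewards, so it does not imply the bimatrix results.

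Our position game is a version of Althöfer's hide-and-seek game [1], which has a similar role in [8, 20]. Lemma 1 is a simple form of known facts about random sign polytopes [10]. Lemma 3 uses the chain argument from lower bounds in optimization [6, 18]. The new step is to combine these tools so that every reward is Lipschitz in the whole population and can be read from $O(d)$ observed agents.

## 7 Conclusion

In the range of Theorem 4, learning an approximate equilibrium or rest point of an $\ell_1$-Lipschitz mean field game takes $L^{\Theta(\min\{n,\varepsilon^{-2}\log L\})}$ queries. A guarantee polynomial in $L$ therefore needs a bounded field of view or more structure in the rewards. Our constants are small and unoptimized, so the bounds say nothing about the 21-action experiments of [9]. The best constant in the exponent, and the case of spatially correlated observations, remain open.

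## Appendix A: Proofs of the Theorems

### A.1 Proof of Theorem 1

Let $\ell(\tau)$ be the piecewise linear path with $\ell(t)=e_t$ for $t=0,\dots,T$. Set $\ell(\tau)=e_0$ for $\tau<0$ and $\ell(\tau)=e_T$ for $\tau>T$. This path is 2-Lipschitz in $\ell_1$. Every nonzero $p\in\mathcal C$ equals $\rho\,\ell(\tau)$, where $\rho=\|p\|_1$ and $\tau=\sum_t tp_t/\rho$. Define
$$G(p)=\begin{cases}
(1-4(\rho-p_0))\,e_0, & 0\le\rho\le1/4,\\
\max\{1-\tau,\,4\rho-1\}\,\ell(\tau-1), & 1/4\le\rho\le1/2,\\
\ell(\tau+8\rho-5), & 1/2\le\rho\le3/4,\\
\ell(\tau+1), & \rho\ge3/4.
\end{cases}$$
The formulas agree on the boundaries. In particular, at $\rho=1/4$ the first two both give $(1-\tau)_+e_0$. Also $G(p)\in\mathcal C$ and $\|G(p)\|_1\le1$.

*$G$ is 20-Lipschitz in $\ell_1$.* On the quadrant spanned by $e_t$ and $e_{t+1}$, the partial derivatives of $\rho$ equal 1, and those of $\tau$ are at most $1/\rho$ in absolute value. The four formulas thus have Lipschitz constants at most $4$, $12$, $20$ and $8/3$. So $G$ is 20-Lipschitz on each quadrant. For arbitrary $p,p'\in\mathcal C$, the coordinatewise minimum $p\wedge p'$ shares a quadrant with each of them, and
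$$\|p-p\wedge p'\|_1+\|p\wedge p'-p'\|_1=\|p-p'\|_1.$$
The bound therefore holds on all of $\mathcal C$.

*If $G(p)\ne e_T$, then $\|G(p)-p\|_1\ge1/8$.* For $p\neq0$, write $\tau=t+\varphi$ with $t$ an integer and $0\le\varphi<1$.

- Suppose $\rho\le1/4$, and put $g=\rho-p_0$. The distance is $g+|1-4g-p_0|\ge\max\{g,\,3/4-3g\}\ge3/16$.
- Suppose $1/4\le\rho\le1/2$ and $\tau<1$. Coordinates 0 and 1 contribute at least $(1-\tau)(1-\rho)+\tau\rho\ge1/4$.
- Suppose $1/4\le\rho\le1/2$ and $\tau\ge1$, and put $\rho'=4\rho-1$. Coordinates $t-1$ and $t+1$ contribute $\rho'(1-\varphi)+\rho\varphi\ge\min\{\rho,\rho'\}$. The distance is also at least $|\rho-\rho'|$. The average of these two bounds is $\max\{\rho,\rho'\}/2\ge1/8$.
- Suppose $1/2\le\rho\le3/4$. The distance is at least $1-\rho\ge1/4$.
- Suppose $\rho\ge3/4$. Since $G(p)\ne e_T$, we have $\tau<T-1$. Coordinates $t$ and $t+2$ contribute $\rho(1-\varphi)+\varphi\ge3/4$.

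Now define
$$w_t(y)=\Big(y_t-\max\big\{\delta,\ \max_{|t'-t|\ge2}y_{t'}\big\}\Big)_+,\qquad H=G\circ w,$$
where an empty maximum is ignored. Two positive coordinates of $w(y)$ at distance at least 2 would give both $y_t>y_{t'}$ and $y_{t'}>y_t$. Hence $w(y)\in\mathcal C$.

For (a), each $w_t$ is 2-Lipschitz in $\ell_\infty$, and $w(y)-w(y')$ has at most four nonzero coordinates. The constant is thus at most $20\cdot8=160$.

For (b), a coordinate $y_t\le\delta$ gives $w_t=0$ and affects none of the maxima. So it can be replaced by zero, and $w(y)$ is supported on $\{0,\dots,i-1\}$. By the definition of $G$, the vector $H(y)$ is then supported on $\{0,\dots,i\}$.

For (c), let $P=H(y)$ be supported in $\{t,t+1\}$. Outside this pair we have $y_i\le\delta$, so $w_i=0$. Inside it, $w_i=(y_i-\delta)_+\in[P_i-2\delta,P_i]$. Hence $\|w-G(w)\|_1\le4\delta<1/8$, which forces $G(w)=e_T$. ∎

### A.2 Proof of Theorem 2

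Put $\Lambda=\ln(2J)$. The simplex has diameter 2, so we may assume $\Lambda\le n$. Extend each $F_i$ to a 1-Lipschitz function on $\mathbb R^L$.

First let $S<\infty$. Given $c$, write the Dirichlet samples as $\Gamma^{(k)}/\|\Gamma^{(k)}\|_1$, where the $\Gamma^{(k)}_a$ are independent gamma variables of shape $\eta_a+c_a$ and scale 1. Put $g=\sum_k\Gamma^{(k)}/(Sn')$. Then
$$\mathbb E\|\tilde a-g\|_1\le\mathbb E\big|1-\|\Gamma^{(1)}\|_1/n'\big|\le n^{-1/2}.$$
Replacing $\tilde a$ by $g$ thus changes the quantity to be bounded by at most $2/\sqrt n$.

Let $X,X'$ be independent gamma variables of shape $\alpha$, and let $f$ be 1-Lipschitz. For $\lambda^2\le1/2$, Jensen's inequality and symmetry give
$$\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le\mathbb E\cosh\big(\lambda(f(X)-f(X'))\big)\le\mathbb E\cosh\big(\lambda(X-X')\big)=(1-\lambda^2)^{-\alpha}\le e^{2\lambda^2\alpha}.$$
Given $c$, the vector $Sn'g$ has independent gamma coordinates whose shapes sum to $Sn'$. Revealing them one at a time yields
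$$\mathbb E\big[e^{\lambda Sn'(F_i(g)-\mathbb E[F_i(g)\mid c])}\,\big|\,c\big]\le e^{2\lambda^2Sn'}.$$
Sum over $i$ and both signs of $\lambda$, with $\lambda^2=\Lambda/(2Sn')$. Jensen's inequality gives
$$\mathbb E\max_i\big|F_i(g)-\mathbb E[F_i(g)\mid c]\big|\le\sqrt{8\Lambda/n}.$$

Changing one observed action moves a gamma summand of shape $S$ between two coordinates of $Sn'g$. So it changes $\mathbb E[F_i(g)\mid c]$ by at most $2/n$. By the bounded differences inequality, this conditional mean is sub-Gaussian with variance proxy $1/n$. Hence
$$\mathbb E\max_i\big|\mathbb E[F_i(g)\mid c]-\mathbb EF_i(g)\big|\le\sqrt{2\Lambda/n}.$$
Since $\Lambda\ge\ln2$, the three terms sum to at most $7\sqrt{\Lambda/n}$. For $S=\infty$, only the bounded differences step is needed.

Finally,
$$A(\tilde a)-\nu=(c/n-\nu)+(n'/n)\big(\tilde a-\mathbb E[\tilde a\mid c]\big).$$
The two terms are centred and uncorrelated. Their mean squared Euclidean norms are at most $1/n$ and $(n'/n)^2/(n'+1)\le2/n$. ∎

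### A.3 Proof of Theorem 3

**The case $n\ge s$.** Let $R(a,\nu)=\mathbb E\,r(a,\tilde a)$. We claim that $R$ is 1-Lipschitz in $\nu$. This is immediate for $n=\infty$. Otherwise, the gamma representation writes a view as a prior term plus a weighted sum of the observed one-hot actions. The prior term and the weights are independent of those actions, and each weight has mean $1/n'$. Couple the observations from $\nu$ and $\nu'$ so that each differs with probability $\|\nu-\nu'\|_1/2$. The expected distance between the views is then at most $\|\nu-\nu'\|_1$, which proves the claim.

Let $\hat\nu$ be the empirical distribution of $s$ draws from $\nu$. The game $\bar R(a,\nu)=\mathbb E\,R(a,\hat\nu)$ is continuous, so it has an equilibrium $\nu^*$. Apply Theorem 2 at $\nu^*$, with $s$ observations, no prior and $S=\infty$. Some outcome $\hat\nu$ satisfies
$$\max_a|R(a,\hat\nu)-\bar R(a,\nu^*)|\le7\sqrt{\ln(2L)/s}\le\varepsilon/8.$$
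Its support lies in that of $\nu^*$, so its Nash gap is at most $\varepsilon/4$.

There are at most $L^s$ candidates. By Hoeffding's inequality, $O(\varepsilon^{-2}s\ln L)$ views per candidate estimate all their rows of $R$ within $\varepsilon/16$, with probability at least $2/3$. All gaps are then known within $\varepsilon/8$, so the output $\nu$ has gap at most $\varepsilon/2$.

Since $n\ge s$, Theorem 2 gives $\mathbb E\max_a|r(a,\tilde a)-R(a,\nu)|\le\varepsilon/8$. The constant policy $\pi=\nu$ therefore satisfies (2). The number of queries is $L^{O(s)}=L^{O(d)}$.

**The case $n<s$.** For $\psi\in[0,1]^L$, put $f_\psi(x)=\max_a(r(a,x)-\psi_a)$. This family contains each $r(a,\cdot)$: take $\psi_a=0$ and all other coordinates equal to 1. Also, $f_\psi$ is 1-Lipschitz in $\psi$ in the $\ell_\infty$ norm.

Take $J=O(\varepsilon^{-2}(L\ln(2/\varepsilon)+n\ln L))$. Apply Hoeffding's inequality to every count vector and every $\psi$ in a grid of mesh $\varepsilon/8$. With probability at least $2/3$, the true and empirical models give values of $\mathbb Ef_\psi(\tilde a)$ within $\varepsilon/2$ of each other, for all $\psi$ and all $\nu$. An exact Nash equilibrium of the empirical model is then an $\varepsilon$-Nash equilibrium.

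A policy with mean $\nu$ is a coupling of $\nu$ with the law of the view. By Kantorovich duality, the least regret of such a policy, in either model, is
$$\mathbb Ef_0(\tilde a)-\min_{\psi\in[0,1]^L}\big\{\langle\psi,\nu\rangle+\mathbb Ef_\psi(\tilde a)\big\}. \tag{3}$$
Restricting $\psi$ to $[0,1]^L$ loses nothing. We can shift $\psi$ to have minimum zero and then truncate it at 1 without increasing the objective.

Fix a greedy action for each stored view. The law of this action is continuous in $\nu$, so Brouwer's theorem gives an exact rest point of the empirical model. At any such point, (3) is at most $\varepsilon$ in the true model. The number of queries is at most $L^nJ=L^{O(n)}=L^{O(d)}$. ∎

### A.4 Proof of Theorem 4

Let $0<\omega\le1$. A finite set $Z\subset[-1,1]^B$ is an *$\omega$-test family* if each of its vectors has coordinate sum zero and
$$\max_{z\in Z}\langle z,p\rangle\ge\omega\|p-\bar p\mathbf 1\|_1\qquad\text{for all }p\in\mathbb R^B,$$
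where $\bar p$ is the average coordinate of $p$.

**Lemma 1.** *For integers $1\le k\le B$, there is an $\omega$-test family with $\omega=\frac1{12}\sqrt{k/B}$ and $|Z|\le\lceil11^kB\ln(13B)\rceil$.*

*Proof.* Split $[B]$ into $k$ groups of size at most $g=\lceil B/k\rceil$. Fix $x$ with $\|x\|_1=1$, and let $z$ be a uniform sign vector. On a group $I$, the symmetric variable $\langle z_I,x_I\rangle$ has second moment $\|x_I\|_2^2$ and fourth moment at most $3\|x_I\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|x_I\|_2/2$ with probability at least $3/32>1/11$. By independence, $\langle z,x\rangle\ge1/(2\sqrt g)$ with probability at least $11^{-k}$.

The $\ell_1$ unit sphere has a $1/(4\sqrt g)$-net with at most $(12B)^B$ points. Draw $\lceil11^kB\ln(13B)\rceil$ sign vectors. The probability that some net point has no successful vector is at most $(12B)^B(13B)^{-B}<1$. For a successful draw,
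$$\max_z\langle z,x\rangle\ge\|x\|_1/(4\sqrt g)\qquad\text{for every }x.$$
Replace each $z$ by $(z-\bar z\mathbf 1)/2$. The resulting family has constant $1/(8\sqrt g)\ge\frac1{12}\sqrt{k/B}$. ∎

**The game.** Put $\zeta=10^{-4}$. Take integers $B\ge1/\zeta$ and $q\ge10^9$, and an $\omega$-test family $Z$ with $B(q+1)+|Z|\le L$. Let
$$T=\lfloor q^{\zeta B/8}\rfloor,$$
and let $v_0,\dots,v_T\in[q]^B$ be words. We call the words *separated* if any two of them agree in at most $\zeta B$ positions.

There are two types of action. A *writer* $(j,\sigma)$ chooses a position $j\in[B]$ and a letter $\sigma\in\{0,\dots,q\}$, where 0 is a blank. Every other action $b$ is a *tester* and has a label $z^b\in Z$. Each label is used at least once.

For $x\in\mathbb R^L$, define
$$p_j(x)=\sum_\sigma x_{j,\sigma},\qquad m(x)=\sum_jp_j(x),\qquad y_t(x)=\sum_j\min\{2(x_{j,v_t(j)})_+,\ 1/B\}.$$
Each $y_t$ involves only $B$ coordinates, so
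$$\|y(x)-y(x')\|_\infty\le2\min\{\|x-x'\|_1,\ \sqrt B\,\|x-x'\|_2\}. \tag{4}$$

Let $\theta_{j,t}=(j-\frac12)/B$ for even $t$, and $\theta_{j,t}=1-(j-\frac12)/B$ for odd $t$. Consecutive thresholds sum to 1. Hence, for each $j$ and $y$, at most one $t$ has $H_t(y)>\theta_{j,t}$. Put
$$h_{j,0}(x)=\zeta,\qquad h_{j,\sigma}(x)=\sum_{t:\,v_t(j)=\sigma}\big(H_t(y(x))-\theta_{j,t}\big)_+\quad(\sigma\ge1).$$
These functions take values in $[0,1]$, and Theorem 1(a) gives
$$|h_{j,\sigma}(x)-h_{j,\sigma}(x')|\le160\|y(x)-y(x')\|_\infty. \tag{5}$$

The unscaled payoffs of writers and testers are
$$u((j,\sigma),x)=\frac{1/2-m(x)}{\zeta}-\sum_{\text{testers }b}x_bz^b_j+\zeta\omega\,h_{j,\sigma}(x),\qquad u(b,x)=\langle z^b,p(x)\rangle.$$
For $\nu\in\Delta$, let $u^*=\max_au(a,\nu)$, and call $u^*-u(a,\nu)$ the regret of action $a$. Write $\mathrm{gap}_u(\nu)=\sum_a\nu_a(u^*-u(a,\nu))$.

**Lemma 2.** *If the words are separated and $\mathrm{gap}_u(\nu)\le\zeta^3\omega$, then $H(y(\nu))=e_T$ and $y_T(\nu)\ge1-\delta$.*

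*Proof.* Write $p=p(\nu)$, $m=m(\nu)$ and $P=H(y(\nu))$.

*Step 1: the two types are balanced.* Tester payoffs lie in $[-1,1]$, and writer payoffs lie within 2 of $(1/2-m)/\zeta$. Every action of the more popular type thus has regret at least $|m-1/2|/\zeta-3$. That type has mass at least $1/2$, so $|m-1/2|\le4\zeta$.

*Step 2: the positions are balanced.* Let $\hat z=\sum_{\text{testers }b}\nu_bz^b$. The testers contribute at least
$$(1-m)\,\omega\,\|p-(m/B)\mathbf 1\|_1-\langle\hat z,p\rangle$$
to the gap. The coordinates of $\hat z$ sum to zero, so averaging over the blank writers gives $u^*\ge(1/2-m)/\zeta$. The writers therefore contribute at least $\langle\hat z,p\rangle-\zeta\omega$. Adding the two bounds gives
$$\|p-(m/B)\mathbf 1\|_1\le\frac{\zeta+\zeta^3}{1/2-4\zeta}\le3\zeta.$$
With Step 1, this yields
$$\sum_j\Big|p_j-\frac1{2B}\Big|\le7\zeta. \tag{6}$$

*Step 3: most writers use the intended letter.* Set $\sigma_j=v_t(j)$ if some $t$ has $P_t>\theta_{j,t}$, and set $\sigma_j=0$ otherwise. Call $j$ *ambiguous* if $0<P_t-\theta_{j,t}<2\zeta$ for some $t$. There are at most $2(2\zeta B+1)\le6\zeta B$ ambiguous positions. By (6), they carry mass at most $10\zeta$.

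At every other position, $h_{j,\sigma_j}(\nu)\ge h_{j,\sigma}(\nu)+\zeta$ for all $\sigma\ne\sigma_j$. A wrong letter there has regret at least $\zeta^2\omega$, so such letters have total mass at most $\zeta$. Altogether, wrong letters have mass at most $11\zeta$.

Let $\nu^\circ\in\mathbb R^L$ agree with $\nu$ on testers, equal $1/(2B)$ on each $(j,\sigma_j)$, and vanish elsewhere. Then $\|\nu-\nu^\circ\|_1\le7\zeta+22\zeta$. By (4), $\|y(\nu)-y(\nu^\circ)\|_\infty\le58\zeta$.

*Step 4: $y(\nu)$ is an approximate fixed point.* The value $y_t(\nu^\circ)$ is the fraction of positions with $\sigma_j=v_t(j)$. The positions with $\theta_{j,t}<P_t$ all count, and their fraction is within $1/B\le\zeta$ of $P_t$. At any other position that counts, $v_t$ agrees with a different word whose index is in the support of $P$. By separation, these positions add at most $2\zeta$. Thus
$$\|y(\nu)-P\|_\infty\le61\zeta<\delta.$$
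Theorem 1(c) now gives $P=e_T$, and hence $y_T(\nu)\ge1-\delta$. ∎

Let $\mathcal X=\{x\in\mathbb R^L:\sum_a(x_a)_+\le2\}$. By Assumption 2, this set contains both $\Delta$ and $A(\Delta)$.

**Lemma 3.** *Choose the words independently and uniformly. Suppose a deterministic learner queries $u$ at $x^1,\dots,x^{T-1}\in\mathcal X$ and outputs $x^T\in\mathcal X$. With probability at least $0.98$, the words are separated, $H_T(y(x^i))=0$ for all $i<T$, and $y_T(x^T)\le\delta$.*

*Proof.* We use the following Chernoff bound. A sum of independent $[0,1]$ variables with mean at most $\mu$ exceeds $\alpha\ge\mu$ with probability at most $(e\mu/\alpha)^\alpha$.

Two words agree in more than $\zeta B$ positions with probability at most $(e/(\zeta q))^{\zeta B}\le q^{-\zeta B/2}$. For fixed $x\in\mathcal X$, the variable $By_t(x)$ is a sum of $B$ independent $[0,1]$ variables, and its mean is at most $4B/q$. Hence
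$$\Pr[y_t(x)>\delta]\le\big(4e/(\delta q)\big)^{\delta B}\le q^{-\zeta B/2}. \tag{7}$$

Consider a modified run in which query $i$ is answered with $y_t$ replaced by zero for all $t\ge i$. By Theorem 1(b), this answer uses only the words $v_0,\dots,v_i$. In the modified run, $x^i$ is therefore independent of $v_i,\dots,v_T$.

Apply (7) to all pairs $1\le i\le t\le T$, and the agreement bound to all pairs of words. The total failure probability is at most
$$T(T+1)\,q^{-\zeta B/2}\le2q^{-1/4}<0.02.$$
If nothing fails, then $y_t(x^i)\le\delta$ whenever $t\ge i$. By Theorem 1(b) and induction on $i$, the modified run then coincides with the real one. The conclusions follow, using Theorem 1(b) once more for $H_T$. ∎

**Passing to views.** Define
$$r(a,x)=\frac12+\frac\zeta8\,u(a,A(x)),\qquad x\in\Delta.$$
The map $A$ is 2-Lipschitz, and $\|A(x)\|_1\le3$ on $\Delta$. Apart from the $h$ term, each payoff $u(a,\cdot)$ is affine, with linear coefficients bounded by $1/\zeta$ in absolute value. With (4) and (5), it follows that $u(a,\cdot)$ is $(2/\zeta)$-Lipschitz and that $|u(a,A(x))|\le4/\zeta$. So $r$ satisfies Assumption 1 for every choice of words.

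Put $\phi=\mathbb E\max_a|u(a,A(\tilde a))-u(a,\nu)|$. Suppose $\nu$ is an $\varepsilon$-Nash equilibrium or an $\varepsilon$-rest point of $r$. Replacing $u(\cdot,A(\tilde a))$ by $u(\cdot,\nu)$ in the relevant definition gives
$$\mathrm{gap}_u(\nu)\le8\varepsilon/\zeta+2\phi. \tag{8}$$
For rest points, this uses $\mathbb E\,\pi(\cdot\mid\tilde a)=\nu$.

If $n=\infty$, then $\phi=0$. Otherwise, note that the payoffs have at most $B+|Z|$ distinct affine parts. Each is $(2/\zeta)$-Lipschitz in $\tilde a$, and its mean is its value at $\nu$. Apply the first part of Theorem 2 to them. Apply the second part, with (4) and (5), to the $h$ term. This gives
$$\phi\le\frac{14}\zeta\sqrt{\frac{\ln(2B+2|Z|)}n}+320\,\zeta\omega\sqrt{\frac{3B}n}. \tag{9}$$

**Choice of parameters.** For a constant $c_1\in(0,1)$ to be fixed, set
$$B=\lfloor c_1d\rfloor,\qquad q=\lfloor L^\kappa\rfloor,\qquad k=\min\{B,\ \lfloor\kappa\log_{11}L\rfloor\},$$
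and take $Z$ and $\omega$ from Lemma 1. We have $B\le L^{1-2\kappa}\ln L$ and $11^k\le L^\kappa$. Given $c_1$, we can therefore choose $n_0$ and $L_0$ so that
$$B\ge1/\zeta,\qquad q\ge10^9,\qquad B(q+1)+|Z|\le L,\qquad \lfloor\kappa\log_{11}L\rfloor\ge(\kappa/5)\ln L.$$

If $k=B$, then $\omega=1/12$. Otherwise $k/B\ge\kappa\varepsilon^2/(5c_1)$. In both cases,
$$\varepsilon/\omega\le12\max\big\{\varepsilon_0,\ \sqrt{5c_1/\kappa}\big\}.$$
In both cases we also have $\ln B\le5k/\kappa$. Since $2B+2|Z|\le10\cdot11^kB^2$, this gives $\ln(2B+2|Z|)\le15k/\kappa$. Substituting $k=144\,\omega^2B$ and $B/n\le c_1$ into (9), we obtain
$$\phi/\omega\le\Big(\frac{168}\zeta\sqrt{15/\kappa}+1\Big)\sqrt{c_1}.$$
Fix $c_1$ and $\varepsilon_0$, depending only on $\kappa$, so small that the right side of (8) is at most $\zeta^3\omega$.

Now take a learner that makes fewer than $T$ queries, and fix its random bits. We may pad it to make exactly $T-1$ queries. Each query to $r$ is simulated by one query to $u$ in $\mathcal X$. By Lemma 3, with probability at least $0.98$ the words are separated and the output satisfies $y_T(\nu)\le\delta$. By (8) and Lemma 2, such an output is neither an $\varepsilon$-Nash equilibrium nor an $\varepsilon$-rest point.

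Averaging over the random bits, the learner succeeds with probability at most $0.02$ on some game. Finally, $T=\lfloor q^{\zeta B/8}\rfloor\ge L^{c_0d}$ for a constant $c_0>0$ depending only on $\kappa$. ∎

### A.5 Proof of Theorem 5

Use the game of Appendix A.4 with
$$q=10^9,\qquad B=\lfloor L/(q+3)\rfloor,\qquad Z=\{\pm(e_j-\mathbf 1/B):j\in[B]\},$$
where $e_j$ is now a unit vector of $\mathbb R^B$. This $Z$ is a $(1/B)$-test family, and $T=2^{\Omega(L)}$. For separated words and a bit $\xi\in\{0,1\}$, put
$$r_\xi(a,x)=\frac12+\lambda\Big(u(a,x)-\max_bu(b,x)\Big)+\frac\xi{640}H_T(y(x)).$$
The last term is $\frac12$-Lipschitz, by (4) and Theorem 1(a). Choose $\lambda>0$, independently of the words, so that on $\Delta$ the middle term is $\frac12$-Lipschitz and at least $-\min\{K,\frac12\}$. Then Assumption 1 holds, and $|r_\xi(a,x)-r_\xi(b,x)|\le K$.

The games $r_\xi$ and $u$ have the same best responses, and hence the same equilibria. By Lemma 2, every equilibrium has $H_T(y(\nu))=1$. Its agents therefore earn $\frac12+\xi/640$, which is the maximum of $r_\xi$. So every equilibrium is a global optimum, and $Q^*$ is unique. Since $r_1\ge r_0$, equation (1) gives
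$$Q^*_1(a,x)-Q^*_0(a,x)\ge\frac\gamma{640(1-\gamma)}\qquad\text{for all }a,x.$$

Take a learner with fewer than $T$ queries, fix its random bits, and run it on $r_0$. Each query is simulated by one query to $u$. Choose the words uniformly, conditioned on being separated. By Lemma 3, with probability at least $0.98$ every query has $H_T(y(x))=0$. The learner then receives the same answers from $r_1$ and returns the same estimate. That estimate has error at least $\gamma/(1280(1-\gamma))$ in one of the two games.

For a uniform bit $\xi$, the success probability is thus at most $0.51<2/3$. Averaging over the random bits completes the proof. ∎
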